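# Optimal noise tolerance for localized epidemic detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much noise a test can withstand when it must decide, from one snapshot of unreliable reports, whether an epidemic is spreading on a network of $N$ nodes. Suppose that a constant fraction of the nodes is infected, a constant fraction reports, and there are $f$ false reports per true one. The analysis of the hotspot test of Meirom et al. then supports at most logarithmic $f$, and it needs the infection to have an interior.

We give a one-hop test that tolerates $f=o(N^{1/4})$ on every graph with bounded mean degree and degree variance $O(\sqrt N)$. It works for arbitrary seeds, at all but a vanishing fraction of the infection sizes, and some exceptional sizes are unavoidable. With few seeds we remove the exceptions on all regular graphs and, using a slower test and losing a logarithmic factor, on all bounded-degree graphs. The exponent $1/4$ is optimal. On every vertex-transitive graph of degree $d=o(N)$ with a constant density of random seeds, detection is possible if and only if $f=o((N/d)^{1/4})$.

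## 1 Introduction

Cheap indicators of infection, such as an absence from work or a burst of traffic from a phone, say almost nothing about any one individual. Their total may say little more, since the background rate is unknown. The evidence for contagion lies in where the reports sit in the contact network.

One way to use that evidence is to look for neighborhoods in which everyone reports. Under heavy noise, however, an infected neighborhood is barely more likely to do so than a healthy one. Enlarging the neighborhood improves the contrast but makes the event exponentially rare.

We use a different feature of contagion. An epidemic chooses its next victim with probability proportional to the number of infected neighbors, so it accumulates internal edges faster than a randomly growing set does. We show that this surplus appears on very general graphs, that it survives polynomially large noise, and that no other statistic tolerates more noise in general.

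## 2 Problem definition, related work and our contribution

### 2.1 The Basic Model

Let $G=(V,E)$ be a simple graph with $N$ nodes, $M$ edges and adjacency matrix $A$. Its degrees $d_v$ have mean $d=2M/N\ge1$ and variance $\sigma^2$. We observe the set $X$ of reporting nodes and must choose between two scenarios.

- *An epidemic.* Initially $k$ seeds are infected. Each edge with exactly one infected end transmits at rate $1/d$. We write $S_j$ for the infected set when it has $j$ nodes. Given the infected set $S$ at the snapshot, nodes report independently, with probability $p_1$ inside $S$ and $p_0<p_1$ outside.
- *Uniform reporting.* Nodes report independently with an unknown probability $p\le p_1$, where $Np\to\infty$. This includes the value that matches the expected number of reports.

Fix $\beta\in(0,1/2]$. Throughout, $m\le(1-\beta)N$ is a size that the epidemic reaches, and $\alpha=m/N$. Put

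$$\delta=p_1-p_0,\qquad \eta=\frac{\delta^2}{p_1}\le 1,\qquad \Lambda=\min\left\{\frac{\eta m}{\sqrt M},\ \frac{m}{\sigma}\sqrt{\frac{\eta}{N}}\right\}.$$

The second entry of the minimum is infinite when $\sigma=0$.

Meirom et al. [1] use the true reporting probability $q$ and the ratio $f$ of false to true reports. In those terms $p_0=fq\alpha/(1-q\alpha)$ and $p_1=q+(1-q)p_0$. They introduce false reports by their number but analyze them as independent, as we do. The *dense regime* is $\beta\le p_0\le p\le p_1\le1-\beta$. In this regime, if $\alpha=\Theta(1)$, then $\eta=\Theta(f^{-2})$.

We identify sets with their indicator vectors. Limits are as $N\to\infty$, and "w.h.p." means with probability tending to one. A test is *consistent* if both error probabilities tend to zero. Positive constants $c,C$ depend only on parameters that are held fixed.

### 2.2 Prior Work

Milling et al. posed this problem and studied tests based on balls containing the reports [2]. They extended the analysis to false positives comparable in number to the true ones [3] and to weighted networks [4]. Meirom et al. [1] introduced the hotspot test, and [5] continues the study of weak signatures. Arias-Castro, Candès and Durand [6] treat scan tests for geometrically constrained clusters.

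Our starting point is the main theorem of [1]. It counts reporters whose $K$ nearest neighbors all report. It assumes that a fraction $\gamma>0$ of the infected nodes have all these neighbors infected. The proof needs $\gamma p_1^K/(f+1)>p^K$. For a large infection in the dense regime, $p_1/p=1+O(1/f)$, so large $f$ forces $K=\Omega(f\log f)$. But hotspots disappear once $Np_1^K\to0$. The argument therefore covers at most $f=O(\log N)$.

The corollary in [1] asserts much more, allowing $f$ to be nearly linear in $N$. With independent reports this cannot hold: even if $S$ is known, the divergence between the two scenarios is $O(N/f^2)$.

Counting edges between marked nodes goes back to Moran [7]. Khim and Loh [8] use this count in a permutation test for infection graphs, with risk bounds based on the connectivity of the infected set. Bresler and Nagaraj [9] prove that it is optimal for testing an Ising model on a regular graph against a mean-field model. The statistic is thus classical. To our knowledge, the guarantees and converses below for a noisily observed epidemic are new.

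### 2.3 Our Contributions

- **Sparse graphs.** A one-hop test succeeds at almost every infection size whenever $\Lambda\to\infty$. It needs no interior, no bound on the maximum degree and no condition on the seeds (Theorem 3).
- **Every size.** Under conditions on the seeds, there are no exceptional sizes on regular graphs, including those of growing degree (Theorem 5). A slower test has none on any bounded-degree graph (Theorem 6).
- **Converse.** A matching impossibility bound holds on every vertex-transitive graph (Theorem 7 and Corollary 8).

## 3 The Algorithm: Pair Aggregator

We compare the reporting set with a random set of the same size.

**Definition 1.** For $U\subseteq V$, let $e(U)$ be the number of edges inside $U$, let $\operatorname{vol}(U)=\sum_{v\in U}d_v$, and let $a=|U|/N$. Define

$$L(U)=\operatorname{vol}(U)-d|U|,\qquad R(U)=e(U)-a^2M,\qquad Q(U)=R(U)-aL(U).$$

Thus $L$ is the surplus of degree and $R$ is the surplus of edges. With $\Pi=I-\mathbf 1\mathbf 1^\top/N$ and $H=\Pi A\Pi$,

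$$Q(U)=\sum_{uv\in E}(U_u-a)(U_v-a)=\tfrac12U^\top HU .$$

> **Algorithm 1: the pair aggregator**
>
> **Input:** the reporting set $X$ and a threshold $T$.
>
> 1. Each reporter supplies its degree and its number of reporting neighbors.
> 2. Compute $L(X)$ and $Q(X)$ from the totals, and set $\hat p=|X|/N$.
> 3. Return *epidemic* if $|Q(X)|>T\hat p\sqrt M$ or $|L(X)|>T\sigma\sqrt{N\hat p}$. Otherwise return *uniform reporting*.

**Information and complexity.** Beyond the local counts, the algorithm uses only $N$, $M$ and $\sigma$. It runs in time $O(|X|+\operatorname{vol}(X))$. The threshold sets the false alarm level. The reporting probabilities, the seeds and the age of the epidemic are not inputs.

## 4 Main Results: Correctness & Convergence

**Definition 2.** A set $S$ is *$\epsilon$-hidden* if $|R(S)|\le\epsilon m$ and $|L(S)|\le\epsilon m$.

Lemma 9 in Appendix A shows that the algorithm detects every set that is not hidden. The main task is to show that an epidemic can seldom hide.

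**Theorem 3.** *Let $d\le d_*$ for a fixed integer $d_*$, let the seeds be arbitrary, and suppose $\Lambda\to\infty$.*

*(a) If $T\to\infty$ and $T=o(\Lambda)$, the type I error of Algorithm 1 tends to zero. W.h.p. over the epidemic, its type II error given $S=S_j$ is $o(1)$, uniformly over all but $o(m)$ sizes $j\in[k,m]$.*

*(b) Suppose also that the degrees are bounded and the regime is dense. Fix $\epsilon\in(0,1)$ and take $T=\epsilon\Lambda/8$. With probability at least $1-2e^{-c\epsilon^2m}$ over the epidemic, both errors are at most $C\exp(-c\epsilon^2\eta^2m^2/N)$ for all but $C\epsilon^{1/3}m$ sizes $j\in[k,m]$. Here $c,C$ do not depend on $\epsilon$.*

Substituting $\eta=\Theta(f^{-2})$ gives the noise tolerance.

**Corollary 4.** *In the dense regime with $d=O(1)$ and $\alpha=\Theta(1)$, conclusion (a) holds whenever $f=o(\min\{N^{1/4},\sqrt N/\sigma\})$.*

*Proof of Theorem 3.* We show that if $\epsilon<1$ and $\epsilon m\ge1$, then with probability at least $1-2e^{-c\epsilon^2m}$,

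$$\#\{j\in[k,m]: S_j\text{ is }\epsilon\text{-hidden}\}\le C\epsilon^{1/3}m. \tag{4.1}$$

Both parts then follow from Lemma 9. For (a), let $\epsilon\to0$ so slowly that $\epsilon^2m\to\infty$ and $T=o(\epsilon\Lambda)$.

*One step.* At size $j$, let $n_v$ be the number of infected neighbors of $v$, and put

$$B_j=\sum_{v\notin S_j}n_v=\operatorname{vol}(S_j)-2e(S_j),\qquad \bar n_j=\frac{B_j}{N-j}.$$

The next infected node is $w$ with probability $n_w/B_j$, and it adds $n_w$ internal edges. Let $Y_j=\min(n_w,2d_*+1)$. For integers $n\ge0$ and $0\le b\le d_*$,

$$n\min(n,2d_*+1)\ge(2b+1)n-b(b+1).$$

For $n\le 2d_*+1$ this is $(n-b)(n-b-1)\ge0$, and for larger $n$ it is immediate. Sum over the healthy nodes and write $\mathbb E_j$ for expectation given the past. This gives

$$\mathbb E_jY_j\ge\phi(\bar n_j),\qquad \phi(x)=\max_{b\in\{0,\dots,d_*\}}\Big(2b+1-\frac{b(b+1)}x\Big).$$

Set $\phi(x)=1$ for $x\le0$. On $[b,b+1]$ the maximum is attained at $b$. Hence $\phi$ is nondecreasing and 2-Lipschitz, and on that interval $\phi(x)-x=(x-b)(b+1-x)/x$. In particular,

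$$\phi(x)-x\ge\frac{\operatorname{dist}(x,\{1,2,\dots\})}{2d_*}\qquad(0<x\le d_*). \tag{4.2}$$

By the maximal Azuma inequality, all partial sums of $Y_j-\mathbb E_jY_j$ up to size $m$ lie within $\epsilon m/2$ of zero, except with probability $2e^{-c\epsilon^2m}$. Assume that they do.

*Two hidden sizes.* Let $S_i$ and $S_j$ be hidden, with $\ell=j-i>0$, and put $x_j=dj/N$. For $i\le h<j$,

$$B_h\ge\operatorname{vol}(S_i)-2e(S_j)\ge di-x_jj-3\epsilon m\ge x_j(N-i)-2d\ell-3\epsilon m .$$

So $\bar n_h\ge x_j-(2d\ell+3\epsilon m)/(\beta N)$, and

$$e(S_j)-e(S_i)\ge\ell\phi(x_j)-\frac{2\ell(2d\ell+3\epsilon m)}{\beta N}-\epsilon m .$$

Since both sets are hidden, the left side is at most $\ell x_j+2\epsilon m$. Therefore, for a constant $C_0$,

$$\ell\,(\phi(x_j)-x_j)\le C_0(\ell^2/m+\epsilon m). \tag{4.3}$$

*Counting.* We may assume $2d_*\epsilon^{1/3}<1/2$, since otherwise (4.1) is trivial. By (4.2), sizes with $\phi(x_j)-x_j<\epsilon^{1/3}$ exist only if $m\ge N/(2d)$. There are then $O(1+\epsilon^{1/3}N/d)=O(\epsilon^{1/3}m)$ of them. Discard these sizes.

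Cut $[0,m]$ into $O(\epsilon^{-1/3})$ intervals shorter than $\epsilon^{1/3}m/(2C_0)$. By (4.3), any two remaining hidden sizes in one interval differ by at most $2C_0\epsilon^{2/3}m$. Summing over the intervals proves (4.1). ∎

**Applying Theorem 3.** If $k\le m/2$ and the snapshot size is uniform on $[k,m]$, the test is consistent. Corollary 4 gives the full tolerance $o(N^{1/4})$ whenever $\sigma^2=O(\sqrt N)$. This covers grids, sparse Erdős–Rényi graphs, and power-law degree sequences with exponent above $7/3$.

**Exceptional sizes are unavoidable.** Let $G$ be a perfect matching. Independently on each edge, with probability $3/4$, make one random endpoint a seed. At time $\log(3/2)$ the four states of an edge are equally likely. The infection has grown from about $3N/8$ nodes to about $N/2$, yet the reports are exactly independent and identically distributed. No test works at that moment, even without noise.

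### Small Infections

Each transmission adds an internal edge, so on any graph $R(S_m)\ge m-k-\alpha dm/2$. This is the kind of connectivity bound used in [8]. If $k/m+\alpha d/2\le1-c$ and $\Lambda\to\infty$, Lemma 9 gives consistency at the size $m$ itself. When $k=o(m)$, this covers all trees and all infections with $m=o(N/d)$.

### Detection at Every Size

On a graph of large degree a random set is usually connected, and the gap (4.2) is weak. For regular graphs the surplus of edges still has order $m$.

**Theorem 5.** *Let $G$ be $d$-regular, where $d$ may grow with $N$. Suppose that $\Lambda\to\infty$, $k\le(1-\beta)m$ and $R(S_k)\ge-o(m)$. With probability at least $1-2e^{-cm/d}$, we have $R(S_j)\ge cm$ at every size $j\in[m,(1-\beta)N]$ that is reached. Hence Algorithm 1, with $T\to\infty$ and $T=o(\Lambda)$, is consistent at every such size.*

Since $R(S_k)\ge-dk^2/(2N)$, any set of $o(m/\sqrt d)$ seeds qualifies.

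For irregular graphs we supplement Algorithm 1 with a scan.

**Theorem 6.** *Let the degrees be at most a fixed $\Delta$, and let there be at most $k$ seeds, placed arbitrarily. Suppose that the snapshot satisfies $|S|/N\to\alpha\in(0,1)$ in probability, and that*

$$\frac{\eta N}{(k+\sqrt N)\log N}\to\infty .$$

*Then there is a consistent test that does not use the locations of the seeds. In the dense regime with $k\le\sqrt N$, it tolerates $f=o(N^{1/4}/\sqrt{\log N})$.*

Both theorems are proved in Appendix B.

### Converse

Let $\mathcal D$ be the Kullback–Leibler divergence of the law of $X$ under the epidemic from its law under matched uniform reporting. The two errors of any test sum to at least $\frac12e^{-\mathcal D}$, and also to at least $1-\sqrt{\mathcal D/2}$ [10, Chapter 2].

**Theorem 7.** *Assume the dense regime. Let $G$ be vertex-transitive, let each node be a seed independently with probability $\kappa\le1/2$, and take the snapshot at time $t$.*

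*(a) If $\kappa$ and $t$ are fixed and $\eta\le c$, then $\mathcal D\le C\eta^2N/d$.*

*(b) For every $\epsilon>0$ there are such graphs of bounded degree, and choices of $\kappa$ and $t$, with the following properties. W.h.p. there are at most $\sqrt N$ seeds, $|S|/N\to1/2$ in probability, and $\mathcal D\to0$ whenever $\eta\le N^{-1/2-\epsilon}$.*

**Corollary 8.** *In the setting of Theorem 7, fix $\kappa,t>0$ and let $d=o(N)$. A consistent test exists if and only if $f=o((N/d)^{1/4})$. When one exists, Algorithm 1 is consistent.*

The proofs are in Appendix C. For large infections and bounded degrees, the exponent in part (a) has the same order as the error exponent in Theorem 3(b). Part (b) shows that the power $1/4$ in Theorem 6 is optimal.

The second term of $\Lambda$ is needed too. Join $h=o(N)$ hubs in a path, give each $N/h-1$ leaves, and seed the hubs. Then $\sigma^2=\Theta(N/h)$. At every time the leaves report independently with a common probability. The divergence from uniform reporting at that probability is $O(h\eta)=O(N/(\sigma f)^2)$. So consistency requires $f=o(\sqrt N/\sigma)$.

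## 5 Conclusions

For large infections on bounded-degree networks, the worst-case noise tolerance has exponent $1/4$. One-hop information attains it at almost every infection size, with no assumption on the shape of the infection.

The test of Theorem 6 is not efficient and loses a factor $\sqrt{\log N}$ in $f$. Our converses on bounded-degree graphs use many seeds, so they do not settle the tolerance for a single seed. Finally, $\Lambda\to\infty$ requires $m\gg\sqrt M$. Smaller infections with a strong signal per node remain a setting for hotspot and scan tests.

## Appendix A: From hidden sets to error bounds

**Lemma 9.** *On any graph, suppose $T\to\infty$ and $T=o(\epsilon\Lambda)$, where $\epsilon\le1$. Then the type I error of Algorithm 1 tends to zero. So does its type II error, uniformly over sets $S$ that are not $\epsilon$-hidden. With bounded degrees, in the dense regime, the choice $T=\epsilon\Lambda/8$ makes both errors at most $C\exp(-c\epsilon^2\eta^2m^2/N)$.*

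*Proof.* Let $\xi=X-\mathbb EX$, with $S$ fixed. Its coordinates are independent with variance at most $\bar p$, where $\bar p=p$ under uniform reporting and $\bar p=p_1$ under the epidemic. We have $\|H\|_F^2\le2M$. Also $H_{vv}=(d-2d_v)/N$, so $\sum_v|H_{vv}|\le3d\le3\sqrt{2M}$. Bounding the off-diagonal part in $L^2$ and the diagonal part in $L^1$ gives

$$\mathbb E|\xi^\top H\xi|\le7\bar p\sqrt M,\qquad \operatorname{Var}L(X)\le\bar pN\sigma^2. \tag{A.1}$$

Under uniform reporting, $Q(X)=\frac12\xi^\top H\xi$ and $\mathbb EL(X)=0$. Moreover $\hat p\ge p/2$ except with probability $e^{-Np/8}$. The type I error is thus at most $C/T+e^{-Np/8}$.

Under the epidemic, $\hat p\le2p_1$ except with probability $e^{-Np_1/3}$. Put $u=\delta^2m/\Lambda$, so that $u\ge p_1\sqrt M$ and $u\ge\delta\sigma\sqrt{Np_1}$. If $S$ is not hidden, then $|L(S)|\ge\epsilon m/2$ or $|Q(S)|\ge\epsilon m/2$.

In the first case, $\delta L(X)$ has a mean of absolute value at least $\epsilon\Lambda u/2$ and a standard deviation of at most $u$. Its threshold is at most $2Tu$, so Chebyshev's inequality suffices.

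In the second case, write

$$Q(X)=\delta^2Q(S)+\delta\langle HS,\xi\rangle+\tfrac12\xi^\top H\xi .$$

Since $|(HS)_v|\le d_v+d$, we can split $HS=h'+h''$ with $\|h'\|_\infty\le2d$ and $\|h''\|_2^2\le N\sigma^2$. The contribution of $h''$ and the quadratic term together are at most $Tu$ in absolute value, except with probability $C/T$. A miss then requires

$$|\delta^2Q(S)+Y|\le3Tu,\qquad Y=\delta\langle h',\xi\rangle .$$

Let $s^2=\operatorname{Var}Y$. Chebyshev's inequality bounds the probability of this event by $Cs^2/(\epsilon\Lambda u)^2$. The summands of $Y$ are bounded by $2d\delta\le3u$, so the Berry–Esseen theorem also bounds it by $CTu/s$. For every $s$, the smaller bound is at most $C(T/(\epsilon\Lambda))^{2/3}\to0$.

With bounded degrees, $\Lambda=\Theta(\eta m/\sqrt N)$ and $\mathbb EQ(X)=\delta^2Q(S)+O(1)$, where the first term is absent under uniform reporting. One report changes $Q(X)$ by $O(1)$. The bounded differences inequality therefore bounds the probability of a deviation $y$ by $2e^{-cy^2/N}$ for $Q(X)$, and by $2e^{-2y^2/(N\sigma^2)}$ for $L(X)$. When $T=\epsilon\Lambda/8$, each threshold is at most half the corresponding signal above. Take $y$ of the order of the threshold for the type I error and of the signal for the type II error. This proves the last claim. ∎

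## Appendix B: Detection at every size

### B.1 Proof of Theorem 5

We use a standard supermartingale bound. If the $Y_h$ are adapted and $|Y_h|\le1/\lambda$, then with probability at least $1-e^{-\lambda u}$,

$$\sum_{h<j}Y_h\ge\sum_{h<j}(\mathbb E_hY_h-\lambda\mathbb E_hY_h^2)-u\quad\text{for all }j. \tag{B.1}$$

It follows from Ville's inequality and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$.

All sums start at $k$, and all sizes are at most $(1-\beta)N$. Since $d\le\sqrt{2M}$ and $\Lambda\to\infty$, we have $d=o(m)$. Set $\epsilon=\beta^3/1000$.

At size $j$, put $z_v=n_v-\bar n_j$ for healthy $v$ and $z_v=0$ for infected $v$. Define

$$D_j=\|z\|_2^2,\qquad\theta_j=D_j/B_j,\qquad\Theta_j=\sum_{h<j}\theta_h .$$

Because $n_v\le d$ and $\|A\|\le d$, the next infected node $w$ satisfies

$$\mathbb E_jz_w=\theta_j,\qquad\mathbb E_jz_w^2\le d\theta_j,\qquad\mathbb E_j(Az)_w^2\le d^3\theta_j. \tag{B.2}$$

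*Unequal exposure creates surplus edges.* Regularity gives $\bar n_j=dj/N-2R(S_j)/(N-j)$. Hence

$$R(S_{j+1})=\Big(1-\frac2{N-j}\Big)R(S_j)+z_w-\frac d{2N}.$$

The weights $\omega_j=\frac{N(N-1)}{(N-j)(N-j-1)}$ lie in $[1,2/\beta^2]$ for large $N$, and they satisfy $\omega_{j+1}(1-\frac2{N-j})=\omega_j$. Apply (B.1) to $Y_j=\omega_{j+1}z_w$, with $\lambda=\beta^2/(4d)$ and $u=\epsilon m$. By (B.2), the $h$th summand on its right side is at least $\theta_h/2$. The initial term and the terms $d/(2N)$ cost only $o(m)$. So, except with probability $e^{-cm/d}$,

$$\omega_jR(S_j)\ge\tfrac12\Theta_j-2\epsilon m\quad\text{for all }j. \tag{B.3}$$

On this event $R(S_j)\ge-2\epsilon m$, which implies $\bar n_j\le(1-\beta/2)d$.

*Exposure cannot stay equal.* Infecting $w$ removes its coordinate and raises $d-n_w$ others by one. After recentering,

$$D_{j+1}-D_j=(d-n_w)+2(Az)_w-z_w^2-\frac{(d-n_w-z_w)^2}{N-j-1}.$$

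The last term is at most $4d^2/(\beta N)=o(d)$. Also,

$$\sum_{v\notin S_j}(Az)_v=\sum_{v\notin S_j}(d-n_v)z_v=-D_j,$$

so $\mathbb E_j(Az)_w=(-\bar n_jD_j+z^\top Az)/B_j\ge-2d\theta_j$. Together with (B.2), this shows that $Y_j=(D_{j+1}-D_j)/d$ satisfies

$$\mathbb E_jY_j\ge1-\bar n_j/d-6\theta_j-o(1),\qquad \mathbb E_jY_j^2\le8+20d\theta_j,\qquad|Y_j|\le5d .$$

Apply (B.1) with $\lambda=\beta/(100d)$ and $u=\epsilon m$, and note that $B_j\le dm$ for $j<m$. On the event (B.3), except with a further probability $e^{-cm/d}$,

$$m\theta_j\ge D_j/d\ge\tfrac\beta4(j-k)-7\Theta_m-\epsilon m\qquad(k\le j<m).$$

Sum over $j$ and divide by $m$. Since $m-k\ge\beta m$, we get $8\Theta_m\ge\beta^3m/9-\epsilon m$, and so $\Theta_m\ge\beta^3m/80$. As $\Theta_j$ is nondecreasing, (B.3) gives $R(S_j)\ge cm$ for all $j\ge m$. Lemma 9 completes the proof. ∎

### B.2 Proof of Theorem 6

A random vector is *associated* if any two increasing functions of it have nonnegative covariance. We use the following theorem of van den Berg, Häggström and Kahn [11, Theorem 3.2].

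> In independent bond percolation on a finite directed graph, condition on the event that a source reaches no vertex of a given set. Then the indicators of the vertices that it reaches are associated.

Conditioning an epidemic on its size need not preserve association. We instead reveal the infection chains of a few random nodes, which nearly determines the size and does preserve association. Conditioning on a few random coordinates is the pinning idea of [12, 13]. The variance comparison in Step 3 is of the kind introduced by Newman [14].

**Lemma 10.** *Let the degrees be at most $\Delta$, and let $m/N\to\alpha\in(0,1)$, $k=o(N)$, $r=\lceil\sqrt N\rceil$ and $K\to\infty$. There is a list $\mathcal G\subset[-1,1]^V$ of zero-sum vectors, with $\log|\mathcal G|\le C(k+Kr)\log N$, that has the following property. For every set of at most $k$ seeds that reaches size $m$, w.h.p. at least one of these holds:*

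1. *$S_m$ contains a ball of radius $r$ with at least $r$ nodes;*
2. *$\langle g,S_m\rangle\ge cN$ for some $g\in\mathcal G$;*
3. *$Q(S_m)\ge cN$.*

*Proof.* Choose $\beta$ with $2\beta\le\alpha\le1-2\beta$.

*Step 1: long chains.* Represent the epidemic as first-passage percolation with independent mean-one exponential edge weights. Except with probability $N^2e^{-cr}$, any two nodes within distance $r$ are joined by a path of weight at most $2r$. Let $\ell=6\Delta r$. The probability that some self-avoiding path of $\ell$ edges has weight at most $2r$ is at most

$$N\Delta^\ell(2r)^\ell/\ell!\le N(e/3)^\ell\to0 .$$

So w.h.p., if $S_m$ contains a chain of $\ell$ transmissions starting at a seed, it contains the ball of radius $r$ around that seed. This is case 1. It remains to treat outcomes in which all chains are shorter than $\ell$.

*Step 2: pinning.* We first discretize time. Sweep cyclically through the $2M$ directed edges, one per step, for $N^5$ sweeps. Each edge tried is open independently with probability $N^{-3}$, and an open edge passes the infection from its tail to its head. Given the past, the next transmitting edge is within $O(N^{-2})$, in total variation, of uniform on the boundary. Reaching size $m$ takes at most $N^4$ sweeps on average. The transmissions up to size $m$ can therefore be coupled to agree w.h.p. with those of the epidemic. The new process is directed percolation on pairs (node, step), with a source attached to the seeds.

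Choose $K$ independent uniform nodes, called pins. Let $\tau$ be the first step at which at least $(m/N-K^{-1/3})K$ pins are infected, or the last step if this never happens. Let $x$ be the infected set at step $\tau$, and put $m'=\lfloor m-2K^{-1/3}N\rfloor$. Chebyshev's inequality for the numbers of pins in $S_{m'}$ and $S_m$ shows that w.h.p.

$$S_{m'}\subseteq x\subseteq S_m. \tag{B.4}$$

The *record* $Z$ consists of the pins, $\tau$, and the infection chain of each pin in $x$, including the step of every transmission. Given the pins, a possible record occurs exactly when three conditions hold:

- its recorded edges are open at their recorded steps;
- each non-seed on a recorded chain is healthy just before its recorded step;
- the remaining pins are healthy at step $\tau$.

Indeed, by induction along each chain, these conditions force the recorded transmissions, and hence the recorded value of $\tau$. Conditioning on the first leaves a product measure. The other two say that the source avoids a fixed set. By the theorem quoted above, $x$ is associated given $Z$.

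Let $\pi=\mathbb E[x\mid Z]$, let $\bar\pi$ be the mean of its coordinates, and let $g=\pi-\bar\pi\mathbf 1$. Let $\mathcal G$ contain these vectors $g$, for all sets of at most $k$ seeds and all records with chains shorter than $\ell$. There are $N^{O(k+K\ell)}$ of them.

*Step 3: concentration.* Let $F$ be a function, possibly depending on $Z$, that changes by at most a constant $b$ when one coordinate is flipped. Both $b|x|+F(x)$ and $b|x|-F(x)$ are increasing. Their conditional covariance is nonnegative, which means

$$\operatorname{Var}(F(x)\mid Z)\le b^2\operatorname{Var}(|x|\mid Z).$$

By (B.4), $\mathbb E\operatorname{Var}(|x|\mid Z)\le\mathbb E(|x|-m)^2=o(N^2)$. Using (B.4) again, w.h.p.

$$F(S_m)=\mathbb E[F(x)\mid Z]+o(N). \tag{B.5}$$

Taking $F(x)=|x|$ gives $\bar\pi=\alpha+o(1)$.

*Step 4: the two remaining cases.* Let $c_0$ be a small constant. If $\|g\|_2^2\ge c_0N$, then (B.5) with $F(x)=\langle g,x\rangle$ gives case 2.

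Otherwise at most $4c_0N/\beta^2$ nodes have $|g_v|>\beta/2$. For small $c_0$, at least $N/2$ non-seeds $v$ then have $\pi_u\in[\beta,1-\beta]$ for $u=v$ and for all neighbors $u$ of $v$.

Fix such a $v$ and let $n_v=\sum_{u\sim v}x_u$. The function $n_v-\mathbf 1\{n_v\ge1\}$ is increasing, and $x_v=1$ implies $n_v\ge1$. By association, conditionally on $Z$,

$$\operatorname{Cov}(x_v,n_v)\ge\operatorname{Cov}(x_v,\mathbf 1\{n_v\ge1\})=\pi_v\Pr(n_v=0)\ge\beta^{\Delta+1}.$$

For every other node this covariance is nonnegative. Hence $F(x)=\sum_{uv\in E}(x_u-\bar\pi)(x_v-\bar\pi)$ satisfies

$$\mathbb E[F\mid Z]=\tfrac12g^\top Ag+\tfrac12\sum_v\operatorname{Cov}(x_v,n_v\mid Z)\ge\Big(\frac{\beta^{\Delta+1}}4-\frac{\Delta c_0}2\Big)N .$$

For small $c_0$, (B.5) and $\bar\pi=\alpha+o(1)$ give case 3. ∎

To prove Theorem 6, choose $m=(\alpha-o(1))N$ so that $S_m\subseteq S$ w.h.p. Let $K\to\infty$ so slowly that $(k+Kr)\log N=o(\eta N)$. Since $|S\setminus S_m|=o(N)$ w.h.p., Lemma 10 holds for $S$ with a smaller $c$. Declare an epidemic if any of the following occurs:

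- $\langle\Pi B,X\rangle\ge\beta\delta|B|/2$ for a ball $B$ of radius $r$ with $|B|\ge r$;
- $\langle g,X\rangle\ge c\delta N/2$ for some $g\in\mathcal G$;
- Algorithm 1 with $T=\sqrt\Lambda$ declares one.

For a zero-sum $g\in[-1,1]^V$, the mean of $\langle g,X\rangle$ is $0$ under uniform reporting and $\delta\langle g,S\rangle$ under the epidemic. If $\|g\|_2^2\le s$, Bernstein's inequality bounds the probability of a deviation of order $\delta s$ by $2e^{-c'\eta s}$. The two scans therefore have type I error at most $2Ne^{-c'\eta r}+2|\mathcal G|e^{-c'\eta N}\to0$, and they detect cases 1 and 2. Since $\Lambda=\Theta(\eta\sqrt N)\to\infty$, Lemma 9 handles case 3 and the remaining type I error. ∎

## Appendix C: The converse

Write $x(s)$ for the infection indicator at time $s$. By transitivity, $a=\mathbb Ex_v(t)$ does not depend on $v$, and the matched probability is $p=p_0+\delta a$. Put

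$$P=A/d,\qquad\zeta=\frac{\delta^2}{p_0(1-p_1)}=\Theta(\eta),\qquad\rho=\frac1{1-\zeta e^t}.$$

Assume $\zeta e^t\le1/2$, so that $\rho\le2$.

Let $\psi_v=\mathbb E[x_v(t)-a\mid (X_u)_{u\ne v}]$. The divergence between Bernoulli laws with means $p'$ and $p$ is at most $(p'-p)^2/(p(1-p))$. The chain rule and Jensen's inequality therefore give

$$\mathcal D\le\zeta\sum_v\mathbb E\psi_v^2. \tag{C.1}$$

We bound the right side by following the effect of one extra infection.

*Step 1: a covariance identity.* Create the seeds dynamically. Start with no infection at time $-t_0$, where $t_0=-\log(1-\kappa)\le2\kappa$. Until time $0$, let each healthy node become infected at rate one, with no transmission. Write $r_w(s)\in[0,1]$ for the infection rate of $w$ at time $s$. For $s\ge0$ we have $\sum_wr_w(s)\le|x(s)|$.

For a function $F$ of the final state, let $\nabla_{w,s}F$ be the change in $\mathbb E[F(x(t))\mid x(s)]$ caused by infecting $w$ at time $s$. These changes are the jumps of a martingale, so

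$$\operatorname{Cov}(F,F')=\int_{-t_0}^t\mathbb E\sum_wr_w(s)\,\nabla_{w,s}F\,\nabla_{w,s}F'\,ds. \tag{C.2}$$

*Step 2: one extra infection.* Drive transmissions by independent Poisson clocks on directed edges. Insert an infection at a healthy node $w$ at time $s$, and let $J=J_{w,s}$ be the set of additional nodes infected at time $t$.

An infection path to a node of $J$ uses only rings whose tail is healthy in the original process. That process never consults those rings. Given its whole trajectory $\mathbf x$, they are still independent Poisson processes. So, conditionally on $\mathbf x$, the set $J$ is dominated by the set of sites occupied by a branching random walk. The walk starts at $w$ and runs for time $\tau_s=t-\max(s,0)$. Its particles never die, and each gives birth at rate one onto a uniform neighbor.

The expected number of generation-$n$ particles at $u$ is $\tau_s^nP^n(w,u)/n!$. Given such a line of descent, the population consists of $n+1$ independent Yule families of age at most $t$. The size $Y$ of each is geometric with mean at most $e^t$, so $\mathbb E(1+\zeta)^Y\le\rho$. Put $\Gamma_s=\exp(\rho\tau_sP)$. Summing over $n$ gives

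$$\Pr(u\in J\mid\mathbf x)\le\Gamma_s(w,u),\qquad\mathbb E[\mathbf 1_{u\in J}(1+\zeta)^{|J|}\mid\mathbf x]\le2\Gamma_s(w,u). \tag{C.3}$$

Domination by Yule processes also gives $\mathbb E[|J|\mid\mathbf x]\le e^{\tau_s}$. For $s\ge0$ it gives $\mathbb E|x(s)|\le\kappa Ne^s$ and $\mathbb E|x(s)|^2\le2e^{2s}\mathbb E|x(0)|^2$. By (C.2), with no condition on $\zeta$,

$$\operatorname{Var}|x(t)|\le3\kappa Ne^{2t}. \tag{C.4}$$

*Step 3: its effect on the reports.* Apply (C.2) to $F=x_v(t)$ and $F'=\mathbb E[\psi_v\mid x(t)]$. Their covariance is $\mathbb E\psi_v^2$.

For a set $U$ of healthy nodes, let $\ell_U(X)$ be the likelihood ratio for raising their reporting probability from $p_0$ to $p_1$. Since $\psi_v$ does not depend on $X_v$,

$$\nabla_{w,s}F'=\mathbb E[\psi_v\,(\ell_{J\setminus v}-1)\mid x(s)].$$

Consequently $\mathbb E\psi_v^2=\int\mathbb E[\psi_v\Xi_{v,s}]\,ds$, where

$$\Xi_{v,s}=\sum_wb_w\,\mathbb E[\ell_{J_{w,s}\setminus v}-1\mid\mathbf x,X],\qquad b_w=r_w(s)\nabla_{w,s}F .$$

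By (C.3), $0\le b_w\le r_w(s)\Gamma_s(w,v)$. By Cauchy–Schwarz, $\|\psi_v\|_2\le\int\|\Xi_{v,s}\|_2\,ds$.

Expand $\Xi_{v,s}^2$ using copies $J$ of $J_{w,s}$ and $J'$ of $J_{w',s}$ that are independent of each other and of $X$, given $\mathbf x$. Averaged over the reports, $(\ell_{J\setminus v}-1)(\ell_{J'\setminus v}-1)$ is at most

$$(1+\zeta)^{|(J\cap J')\setminus v|}-1\le\zeta\sum_{u\ne v}\mathbf 1_{u\in J}(1+\zeta)^{|J|}\,\mathbf 1_{u\in J'} .$$

By (C.3), $\sum_v\mathbb E\,\Xi_{v,s}^2\le2\zeta\Phi_s$, where

$$\Phi_s=\mathbb E\sum_{v}\sum_{u\ne v}\Big(\sum_wr_w(s)\Gamma_s(w,u)\Gamma_s(w,v)\Big)^2 .$$

Minkowski's inequality and (C.1) now give

$$\mathcal D\le2\zeta^2\Big(\int_{-t_0}^t\sqrt{\Phi_s}\,ds\Big)^2. \tag{C.5}$$

*Proof of Theorem 7(a).* We have $r_w\le1$, and $\|P^n\|_F\le\|P\|_F=\sqrt{N/d}$ for $n\ge1$. Hence $\Phi_s\le\|\Gamma_s^2-I\|_F^2\le e^{8t}N/d$. Substitute this in (C.5). ∎

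*Proof of Theorem 7(b).* Let $\lambda=\min(\epsilon/4,1/8)$. For each prime $b\equiv1\pmod4$ there are arbitrarily large connected $(b+1)$-regular Cayley graphs whose second adjacency eigenvalue is at most $2\sqrt b$ [15]. Fix $b$ so large that the second eigenvalue of $P$ is at most $\lambda$. Take $\kappa=1/(2\sqrt N)$, and choose $t$ so that $a=1/2$.

W.h.p. the number of seeds lies between $\sqrt N/4$ and $\sqrt N$. By the spectral gap, the total infection rate at size $j$ is at least $(1-\lambda)j(1-j/N)$. The time to reach size $3N/4$ is then dominated by a sum of independent exponentials with total mean $\frac{\log N}{2(1-\lambda)}+O(1)$ and variance $o(1)$. It follows that $e^t\le CN^{1/2+\lambda}$. Thus $\zeta e^t\to0$ and $\rho\to1$, and (C.4) gives $|S|/N\to1/2$.

Write $\Gamma_s^2=e^{2\rho\tau_s}\mathbf 1\mathbf 1^\top/N+\Gamma'$, where $\|\Gamma'\|_F^2\le Ne^{4\rho\lambda t}$. Restoring the terms $u=v$ in $\Phi_s$ gives

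$$\Phi_s\le\mathbb E\sum_{w,w'}r_wr_{w'}\big(\Gamma_s^2(w,w')\big)^2\le\frac{2e^{4\rho\tau_s}}{N^2}\,\mathbb E\Big(\sum_wr_w\Big)^2+2Ne^{4\rho\lambda t}.$$

For $s\ge0$ the last expectation is at most $CNe^{2s}$. For $s<0$ it is at most $N^2$, and that phase has length at most $N^{-1/2}$. Therefore

$$\int_{-t_0}^t\sqrt{\Phi_s}\,ds\le C(1+t)\Big(\frac{e^{2\rho t}}{\sqrt N}+\sqrt Ne^{2\rho\lambda t}\Big)\le N^{1/2+2\lambda+o(1)} .$$

By (C.5), $\mathcal D\le N^{-2\epsilon+4\lambda+o(1)}\to0$. ∎

*Proof of Corollary 8.* Counting only direct transmissions from seeds shows that $a\ge\kappa+c$. Since infection rates are at most one, $1-a\ge(1-\kappa)e^{-t}$. So the stated condition on $f$ is equivalent to $\eta\sqrt{N/d}\to\infty$.

Suppose that it holds. W.h.p. $k=(\kappa+o(1))N$, and $|S|=(a+o(1))N$ by (C.4). Applying (A.1) to the random seeds gives $\mathbb E|R(S_k)|=\mathbb E|Q(S_k)|=O(\sqrt M)=o(N)$. Theorem 5 applies with $m=\lfloor(\kappa+c/2)N\rfloor$ and a small enough $\beta$.

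If the condition fails, then $\eta^2N/d$ is bounded along a subsequence. Along it $\eta\to0$, because $d=o(N)$. Theorem 7(a) then bounds $\mathcal D$, so no test is consistent. ∎
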